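# Halfspaces are Locally Gaussian: Subexponential Distributional Margin Complexity and Agnostic Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every distribution on $\{\pm1\}^d$, we construct a random embedding of dimension and norm $\exp(O(d^{0.84}))$ that approximates every halfspace to any fixed accuracy in squared loss. We assume nothing about the distribution, the weights or the margin. An algorithmic version learns halfspaces over the cube agnostically and distribution-free in time $\exp(O(d^{0.89}))$. Both results extend to functions of any fixed number of halfspaces. We also obtain a super-logarithmic lower bound, in terms of the Statistical Query dimension, on the number of bounded-precision features needed under the 0/1 loss.

## 1 Introduction

Suppose that a hypothesis class is approximated, in 0/1 loss, by halfspaces over $d$ features. Kamath, Montasser and Srebro (2020) showed that such approximate representations are the right notion for the sample complexity of linear learning. However, the embedded data are no longer separable, so linear programming no longer finds a good predictor. How many features are needed before a convex loss can be used instead? Equivalently, how large can the distributional dimension and margin complexity of halfspaces be, with respect to the squared loss?

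The same question lies behind the gap between their lower bounds. For the squared loss they prove a bound linear in the Statistical Query (SQ) dimension. For the 0/1 loss they identify a barrier from circuit complexity. Their covering bound connects the two losses by converting $d$ features into $2^{O(d)}$. It uses only the VC dimension, and they show that any such bound must be exponential.

In this paper we obtain a subexponential conversion for features of bounded precision, including all Boolean features (Theorem 2). The embedding depends on the marginal distribution. This freedom matters, since approximating all halfspaces on the cube pointwise takes $2^{\Omega(d)}$ features (Razborov, 2003; see also Klivans and Sherstov, 2010).

The embedding can be built from unlabeled data. This gives what is, to our knowledge, the first $2^{o(d)}$-time distribution-free agnostic learner for halfspaces over the cube (Theorem 6). Earlier algorithms restrict the marginal (Kalai et al., 2008), require a large margin (Shalev-Shwartz et al., 2011), or treat subclasses such as disjunctions (Diakonikolas et al., 2025). Alman et al. (2026) learn functions of a fixed number of halfspaces in time $2^{\tilde O(\sqrt d)}$, in the realizable setting. Polynomial-time agnostic learning is impossible under complexity assumptions (Daniely, 2016; Tiegel, 2023).

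Our main tool is a regularity lemma. Given a linear form, any distribution can be decomposed into parts on which the form is nearly Gaussian, using $o(d)$ bits of information about the form and the input. On each part, a constant-degree polynomial approximates the sign of the form. For the uniform distribution, the critical index method serves a similar purpose (Servedio, 2007).

Several ingredients come from earlier work:

- Conditioning on Gaussian observations is stochastic localization (Eldan, 2020; El Alaoui and Montanari, 2022).
- Guessing a Gaussian vector correlated with the target appears in Alman et al. (2026), and related reweightings in Barak et al. (2017).
- Diakonikolas et al. (2025) combine conditioning with polynomial regression.
- Vempala and Xiao (2011) find non-Gaussian directions through moment tensors.
- Our treatment of large weights adapts outlier removal (Blum et al., 1998; Dunagan and Vempala, 2004).

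The step that gets below $2^{\Omega(d)}$ is a Frobenius norm bound on averaged posterior cumulants (Lemma 4), which makes the non-Gaussian directions cheap to guess.

We treat the error $\varepsilon$ as a constant. Our bounds depend on it through a compactness argument, and we do not make this dependence explicit.

**Notations.** For $d\ge2$ and $b\ge1$, let $\mathcal X_{d,b}:=\{x\in\mathbb Z^d:\|x\|_\infty\le2^b\}$. The class $\mathcal H^k_{d,b}$ consists of the functions
$$x\mapsto F(\operatorname{sign}\langle w_1,x\rangle,\dots,\operatorname{sign}\langle w_k,x\rangle)$$
on $\mathcal X_{d,b}$, for arbitrary $w_i\in\mathbb R^d$ and $F:\{\pm1\}^k\to\{\pm1\}$. We set $\operatorname{sign}(0)=1$. A constant coordinate provides a bias term.

We write $\kappa_j$ for the $j$th cumulant and $G$ for an independent standard normal variable. A variable of positive variance is *$(r,\eta)$-Gaussian* if its first $r$ standardized moments are within $\eta$ of those of $G$. For a symmetric tensor $T$, the contraction with $i$ copies of $v$ is $T[v^{\otimes i}]$. Constants in $O(\cdot)$ may depend on the fixed parameters of each statement. Running times are expected times, with real arithmetic, square roots, exponentials, and uniform and Gaussian sampling at unit cost.

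## 2 Distributional Dimension & Margin Complexity of Halfspaces

**Definition 1 (Kamath et al., 2020).** Fix a class $\mathcal H$ and a distribution $\mathcal D$. A random embedding $\varphi$ with $\sup_x\|\varphi(x)\|\le1$ has *error $\varepsilon$ at radius $R$* if, for all $h\in\mathcal H$,
$$\mathbb E_\varphi\Big[\inf_{\|a\|\le R}\ \mathbb E_{x\sim\mathcal D}\,\tfrac12\big(\langle a,\varphi(x)\rangle-h(x)\big)^2\Big]\le\varepsilon .$$
The least such $R$ is $\mathsf{mc}^{\mathcal D,\mathrm{sq}}_\varepsilon(\mathcal H)$. The least dimension of such an embedding, with $R=\infty$, is $\mathsf{dc}^{\mathcal D,\mathrm{sq}}_\varepsilon(\mathcal H)$.

**Theorem 2.** Fix $k\ge1$ and $\varepsilon,\delta\in(0,1)$. Let $\mathcal D$ be any distribution over $\mathcal X_{d,b}$.

(i) We have
$$\mathsf{dc}^{\mathcal D,\mathrm{sq}}_\varepsilon(\mathcal H^k_{d,b}),\ \ \mathsf{mc}^{\mathcal D,\mathrm{sq}}_\varepsilon(\mathcal H^k_{d,b})\ \le\ \exp\Big(O\big((b^{1/2}d^{5/6})^{1+\delta}\big)\Big).$$

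(ii) If $\mathcal D$ is given as $M$ weighted points, an embedding with error $\varepsilon$ and with dimension and radius at most
$$L=\exp\Big(O\big((b^{2/3}d^{8/9})^{1+\delta}\big)\Big)$$
can be sampled in time $\mathrm{poly}(M,L)$.

(iii) If the weights are restricted to integers of magnitude at most $W\ge1$, then (ii) holds with $L=\exp\big(O(d^{2/3+\delta}(b+\log W))\big)$.

The same bounds hold for the hinge loss, which is 1-Lipschitz, and for the margin loss, by doubling the predictor and applying Markov's inequality.

### 2.1 Decompositions with Advice

We first decompose $\mathcal D$ with help from an adviser who knows the target. The embedding will then guess the advice.

**Definition 3.** In a *decomposition*, a hidden point $x$ is drawn from a finitely supported distribution, and a transcript $\tau$ is built in steps. We write $\mu_\tau$ for the posterior of $x$ given $\tau$. There are three kinds of step.

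- *Public coins* are independent of $x$ and of the target, and cost nothing.
- An *observation* applies to $x$ a channel determined by $\tau$. Its cost is the mutual information between $x\sim\mu_\tau$ and the output.
- *Advice* is drawn from a distribution that may depend on $\tau$ and the target, but not on $x$. Its cost is the KL divergence from a reference distribution determined by $\tau$.

For the current posterior $\mu$, let $u=u(x)$ be affine coordinates on the affine hull of its support, with mean zero and identity covariance. Set $\lambda:=d^{-1/3}$ and, for a standard Gaussian vector $z$,
$$Y:=\lambda u+\sqrt\lambda\,z,\qquad K(y):=\log\mathbb E_\mu e^{\langle y,u\rangle-\lambda\|u\|^2/2},\qquad T_j:=\mathbb E\,\nabla^jK(Y).$$
By Bayes' rule, $\nabla^jK(y)$ is the $j$th cumulant tensor of $u$ given $Y=y$. The tensor $T_j$ depends only on $\mu$, so computing it requires no observation.

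**Lemma 4.** $\ \|T_j\|_F^2\le(j-1)!\;d\;\lambda^{-(j-1)}$.

*Proof.* If $f$ is smooth and bounded, with bounded derivatives, its Hermite expansion gives $\mathbb E\|f(z)\|^2=\sum_i\|\mathbb E\nabla^if(z)\|_F^2/i!$. Fix $u$, apply this to $f(z)=\nabla K(\lambda u+\sqrt\lambda z)$, and keep the term $i=j-1$:
$$\lambda^{j-1}\,\|\mathbb E_z\nabla^jK(Y)\|_F^2\le(j-1)!\ \mathbb E_z\|\nabla K(Y)\|^2 .$$
Average over $u$ and use Jensen's inequality. Since $\nabla K(Y)=\mathbb E[u\mid Y]$, we have $\mathbb E\|\nabla K(Y)\|^2\le d$. ∎

Our decompositions depend on constants $m\ge j_0\ge3$ and $\theta>0$. The adviser repeatedly names one of the following moves. The reference distribution on names is uniform, so naming a move has constant cost.

- **Stop.**
- **Observe.** Observe $Y$.
- **Probe$_j$**, for $j_0\le j\le m$. Using public coins, compute a symmetric tensor $\widehat T$ that satisfies $\|\widehat T-T_j\|_F\le\theta/2$ with probability at least $1/2$. Receive as advice vectors $g_1,\dots,g_{j-1}$, whose reference distribution is standard Gaussian. Let $e$ be the unit vector along $\widehat T[g_1,\dots,g_{j-1},\cdot\,]$, chosen arbitrarily if this is zero. Observe $\langle e,u\rangle+G$.
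- **Trim.** Separate outliers, as specified in Appendix C.

Observe and Probe do nothing if $\mu$ is a point mass.

**Lemma 5 (Gaussian regularity).** For all $r$, $\eta>0$ and $j_0\ge3$, there exist $m,\theta$ with the following property. Let $\mu$ be a finitely supported distribution on $\mathbb R^d$, let $A$ be an affine function with $|A|\le1$ on its support, and let $0<\xi\le1/2$. Using Observe and Probe moves of expected total cost
$$O\big(d^{2/3+2/j_0}\log(1/\xi)\big),$$
the adviser can almost surely reach a posterior under which $A(x)+\xi G$ is $(r,\eta)$-Gaussian.

The proof, given in Appendix B, tracks the log-determinant of the moment matrix of $A+\xi G$. If observing $Y$ would change the moments, it decreases this potential. Otherwise, a non-Gaussian $A$ has a large cumulant that is visible in some $T_j$. Because $T_j$ has small norm, a probe then finds a direction correlated with $A$, and observing that direction reduces the variance.

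One application of Lemma 5 suffices for small integer weights. General weights can involve too many scales. Trimming ensures that the top few scales carry noticeable mass, so each application of the lemma finishes with noticeable probability (Appendix C). Appendix D turns the decomposition into an embedding.

## 3 Agnostic Learning with Probabilistic Embeddings

**Theorem 6.** Fix $k,\varepsilon,\delta$. There is an algorithm that, for every distribution $\mathscr D$ over $\mathcal X_{d,b}\times\{\pm1\}$, outputs a randomized predictor with expected 0/1 error at most
$$\min_{h\in\mathcal H^k_{d,b}}\ \Pr_{(x,y)\sim\mathscr D}[h(x)\ne y]+\varepsilon .$$
Its sample size, running time and time per prediction are $\exp\big(O((b^{2/3}d^{8/9})^{1+\delta})\big)$. Against integer weights of magnitude at most $W$, they are $\exp\big(O(d^{2/3+\delta}(b+\log W))\big)$.

In particular, on $\{\pm1\}^d$, halfspaces and intersections of a fixed number of halfspaces are agnostically learnable in time $\exp(O(d^{0.89}))$. For polynomially bounded integer weights, the time is $\exp(O(d^{0.67}))$. The algorithm samples an embedding from the unlabeled points and runs gradient descent on a convex loss. The proof is in Appendix E.

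## 4 Lower Bounds w.r.t. the 0/1 Loss

Let $\mathsf{SQ}^{\mathcal D}(\mathcal H)$ be the largest $t$ for which $\mathcal H$ contains $t$ hypotheses with pairwise correlations at most $1/(2t)$ in absolute value.

**Theorem 7.** Fix $\varepsilon<1/2$ and $\delta>0$. Suppose a random embedding $\varphi:\mathcal X\to\mathcal X_{d,b}$ satisfies
$$\mathbb E_\varphi\inf_{w\in\mathbb R^d}\Pr_{x\sim\mathcal D}\big[h(x)\langle w,\varphi(x)\rangle\le0\big]\le\varepsilon$$
for all $h\in\mathcal H\subseteq\{\pm1\}^{\mathcal X}$. Then
$$\log\mathsf{SQ}^{\mathcal D}(\mathcal H)\le O\big((b^{1/2}d^{5/6})^{1+\delta}\big).$$

The proof is in Appendix E. For example, parities on $n$ uniform bits need $\Omega(n^{1.19})$ Boolean features, even with arbitrary real weights.

The covering bound gives $\Omega(n)$ here, as does the bound of Bindua et al. (2026) for approximate sign-rank. Both allow real features. Wunderlich (2026) proves that parities have probabilistic margin complexity $2^{\Omega(n^{1/4})}$. His dimension bound is much stronger than ours for small integer scores, but becomes vacuous once the scores have about $\sqrt n$ bits. Theorem 7 allows any weights and applies to every class of large SQ dimension.

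**Open Questions.** Theorem 7 does not reach the super-polynomial bound that Kamath et al. (2020) ask for, and it requires bounded-precision features. Can the dependence on $b$ be removed? Can the bound in Theorem 2(i) be improved to $\exp(d^{o(1)})$? Both improvements together would answer their question.

## 5 Summary

Under any fixed marginal on the cube, halfspaces have subexponential dimension and margin complexity for the squared loss. Their exponential complexity under pointwise approximation is therefore no obstacle to embeddings built from unlabeled data. Such embeddings give subexponential agnostic learning, and they transfer SQ lower bounds to the 0/1 loss beyond the logarithmic range.

## Appendix A. Two One-Dimensional Lemmas

We use two classical theorems. By Hamburger's theorem, a sequence with $a_0=1$ whose Hankel matrices $(a_{i+i'})$ are all positive semidefinite is the moment sequence of a distribution. By the theorem of Marcinkiewicz (1939), if $e^P$ is a characteristic function and $P$ is a polynomial, then $\deg P\le2$.

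For even $m$, let $H(Z):=(\mathbb EZ^{i+i'})_{0\le i,i'\le m/2}$, and let $H(Z\mid Y)$ be its conditional version.

**Lemma 8.** For all $r$, $\eta>0$ and $j_0\ge3$, there exist an even $m\ge\max(r,j_0)$ and $\theta>0$ such that the following holds. Let $Z$ have variance 1 and finite moments, and let $H(Z\mid Y)$ be almost surely nonsingular. If
$$\log\det H(Z)-\mathbb E\log\det H(Z\mid Y)\le\theta\quad\text{and}\quad|\mathbb E\,\kappa_j(Z\mid Y)|\le\theta\ \text{ for all } j_0\le j\le m,$$
then $Z$ is $(r,\eta)$-Gaussian.

*Proof.* Call a sequence $(a_0,\dots,a_m)$ with $a_0=1$ and $a_1=0$ *flat* if its Hankel matrix is positive semidefinite, $(a_2,\dots,a_m)\ne0$, and its formal cumulants of orders $j_0,\dots,m$ vanish.

*Choice of $m$.* We claim that, for large $m$, every flat sequence has $a_2>0$ and its first $r$ standardized moments within $\eta/2$ of the Gaussian ones. Otherwise, take counterexamples with $m\to\infty$, rescaled so that $\max_{2\le j<j_0}|\kappa_j|^{1/j}=1$. Along a subsequence these cumulants converge. Their limits define a nonzero polynomial $P(s)=\sum_{2\le j<j_0}\kappa_js^j/j!$.

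Each moment converges to the corresponding derivative of $e^P$ at zero. By Hamburger's theorem, the limits are the moments of a variable $Z_\infty$. Since $e^P$ is entire, $\mathbb E\cosh(sZ_\infty)<\infty$ for all real $s$, so $e^P$ is the moment generating function of $Z_\infty$. Marcinkiewicz's theorem and the normalization give $P(s)=s^2/2$. The moments thus converge to the Gaussian ones, a contradiction. Fix such an $m$.

*Choice of $\theta$.* Suppose there are counterexamples to the lemma with $\theta\to0$. Center each $Z$ and divide it by its $L_m$ norm, which is at least 1. The difference of log-determinants is unchanged, and the cumulant bounds persist. All entries of $H:=H(Z)$ now lie in $[-1,1]$.

The matrix $S:=H^{-1/2}H(Z\mid Y)H^{-1/2}$ has mean $I$. Hence its eigenvalues satisfy
$$\mathbb E\sum_i(s_i-1-\log s_i)\le\theta .$$
Since $s-1-\log s\ge c\min(|s-1|,|s-1|^2)$ for an absolute $c>0$, we get $\mathbb E\|S-I\|\to0$. Therefore $\mathbb E[Z^i\mid Y]-\mathbb EZ^i\to0$ in $L_1$ for all $i\le m$.

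It follows that $\kappa_j(Z\mid Y)-\kappa_j(Z)\to0$ in probability for $j\le m$. Moreover, $|\kappa_j(Z\mid Y)|\le C_m(1+\mathbb E[Z^m\mid Y])$, and the right side converges in $L_1$. Uniform integrability gives $\kappa_j(Z)\to0$ for $j_0\le j\le m$.

A limit point of the moment sequences has $a_m=1$, so it is flat. By the choice of $m$, some of the counterexamples are $(r,\eta)$-Gaussian, a contradiction. ∎

**Lemma 9.** For all $k$ and $\varepsilon_1>0$, there exist $r$ and $\eta\in(0,1)$ such that the following holds for bounded random variables $A$ and $\xi>0$. If $A+\xi G$ is $(r,\eta)$-Gaussian and $\xi^2\le\eta\,\mathbb EA^2$, then some polynomial $\pi$ of degree at most $r$ satisfies $\|\pi(A)-\operatorname{sign}A\|_{2k}\le\varepsilon_1$.

*Proof.* Otherwise, take counterexamples with $r\to\infty$ and $\eta\to0$. Write $A=a+\sigma Z$, where $a=\mathbb EA$ and $\sigma^2=\operatorname{Var}A+\xi^2$. If $|a|/\sigma\to\infty$ along a subsequence, the constant $\operatorname{sign}a$ eventually works, by Chebyshev's inequality.

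So assume $a/\sigma\to c\in\mathbb R$. Then $\mathbb EA^2=O(\sigma^2)$, and hence $\xi/\sigma\to0$. Adding Gaussian noise changes only the second cumulant, so all moments of $Z$ converge to those of $G$. Thus $Z\to G$ in distribution.

Polynomials are dense in Gaussian $L_{2k}$, so we can choose $\pi_0$ with $\|\pi_0(G)-\operatorname{sign}(G+c)\|_{2k}<\varepsilon_1$. By weak convergence and uniform integrability, eventually $\|\pi_0(Z)-\operatorname{sign}(Z+a/\sigma)\|_{2k}<\varepsilon_1$, a contradiction. ∎

## Appendix B. Gaussian Regularity: Proof of Lemma 5

**Lemma 10.** Let $T$ be a symmetric tensor of order $j$ with $\|T\|_F\le\rho^j$. Suppose $\|v\|\le1$ and $|T[v^{\otimes j}]|\ge1$. Draw $g_1,\dots,g_{j-1}$ independently from $N(\rho v,I)$, and let $e$ be the unit vector along $V:=T[g_1,\dots,g_{j-1},\cdot\,]$. Then $\mathbb E\langle e,v\rangle^2\ge c_j/\rho^2$, where $c_j>0$ depends only on $j$.

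*Proof.* Let $n_i:=\|T[v^{\otimes i}]\|_F$ and $S:=\max_{1\le i\le j}\rho^in_i$. Then $S\ge\rho^j\ge n_0$. Expand each $g_i$ as $\rho v+z_i$. Terms containing different subsets of the $z_i$ are uncorrelated, so
$$\mathbb E\|V\|^2=\sum_{i=0}^{j-1}\binom{j-1}{i}\rho^{2i}n_i^2\le2^jS^2,\qquad \mathbb E\langle V,v\rangle^2=\sum_{i=0}^{j-1}\binom{j-1}{i}\rho^{2i}n_{i+1}^2\ge\frac{S^2}{\rho^2}.$$

A polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$, by hypercontractivity. The Paley–Zygmund inequality therefore gives $\langle V,v\rangle^2\ge S^2/(2\rho^2)$ with probability at least $9^{-j}/4$. By Markov's inequality, $\|V\|^2\le8\cdot18^jS^2$ except with probability $9^{-j}/8$. Both events hold with probability at least $9^{-j}/8$. ∎

**Proof of Lemma 5.** Take $m,\theta$ from Lemma 8. Let $\tilde A:=A(x)+\xi G$, and define
$$\Phi(\mu):=\log\det H(\tilde A)+\log\operatorname{Var}\tilde A\qquad(x\sim\mu).$$
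Both terms are concave in $\mu$, so neither increases in expectation under any step. Since $|A|\le1$, we have $\Phi\le O(1)$. Both terms are invariant under translations of $\tilde A$. By concavity, $\Phi$ is therefore at least its value at a point mass, which is $-O(\log(1/\xi))$.

Suppose $\tilde A$ is not $(r,\eta)$-Gaussian under the current posterior. With $\sigma^2:=\operatorname{Var}\tilde A$, write $A-\mathbb EA=\sigma\langle v,u\rangle$, where $\|v\|\le1$. For $j\ge3$,
$$\mathbb E\,\kappa_j(\tilde A/\sigma\mid Y)=T_j[v^{\otimes j}].$$
By Lemma 8, one of two cases holds.

*Case 1: observing $Y$ decreases $\log\det H(\tilde A)$ by more than $\theta$ in expectation.* The adviser names Observe. The mutual information of the Gaussian channel is at most $\lambda d/2$. The move thus costs $O(d^{2/3})$, and decreases $\Phi$ by at least $\theta$ in expectation.

*Case 2: $|T_j[v^{\otimes j}]|>\theta$ for some $j_0\le j\le m$.* The adviser names Probe$_j$. When $\widehat T$ is accurate, the tensor $T:=2\widehat T/\theta$ has $|T[v^{\otimes j}]|\ge1$. By Lemma 4, it also has $\|T\|_F\le\rho^j$, where
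$$\rho^2:=C\,d^{1/j_0}/\lambda=C\,d^{1/3+1/j_0}$$
for a large enough constant $C$. The adviser draws $g_i\sim N(\rho v,I)$, at cost at most $j\rho^2/2$. The observation costs at most $1/2$.

The observed value $\langle e,u\rangle+G$ has variance 2, and covariance $\sigma\langle e,v\rangle$ with $\tilde A$. Comparing with the best linear predictor, the expected posterior variance of $\tilde A$ is at most $\sigma^2(1-\langle e,v\rangle^2/2)$. By Jensen's inequality and Lemma 10, $\Phi$ decreases by $\Omega(\rho^{-2})$ in expectation.

In both cases, the cost of the move is at most $O(d^{2/3}+\rho^4)=O(d^{2/3+2/j_0})$ times the expected decrease of $\Phi$. Summing over moves and using the range of $\Phi$ bounds the expected total cost. Each move costs at least a positive constant, so the process ends almost surely. ∎

**Computing $\widehat T$.** Gaussian integration by parts gives
$$T_j=\lambda^{-(j-1)/2}\,\mathbb E\big[\nabla K(Y)\otimes\mathrm{He}_{j-1}(z)\big],$$
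where $\mathrm{He}_{j-1}$ is the Hermite tensor. By Hölder's inequality and $\mathbb E\|\nabla K(Y)\|^2\le d$, the integrand has $L_{3/2}$ norm at most $d^{O(1)}$. Truncate it at a suitable norm $d^{O(1)}$, average $d^{O(1)}$ simulated samples, and symmetrize. The expected Frobenius error is then at most $\theta/4$, which suffices by Markov's inequality. Thus a probe takes time polynomial in $d$ and the support size.

## Appendix C. Unbounded Weights

Let $\mu$ have support $X\subseteq\mathcal X_{d,b}$, and write $\|w\|_X:=\max_{x\in X}|\langle w,x\rangle|$. Call $w$ *$q$-thin* if $\|w\|_X>0$ and its *top set*
$$\{x\in X:|\langle w,x\rangle|>\|w\|_X/(2d)\}$$
has mass at most $q$.

Let $0<p\le q\le1/4$, and let $M$ be the initial support size. A *$(p,q)$-search* uses public coins and returns either a $q$-thin vector or nothing. If a $p$-thin vector exists, it returns nothing with probability at most $1/(2M)$. When running time is ignored, a $(q,q)$-search exists trivially.

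The move **Trim** repeats the following until the search returns nothing: search the current posterior, and observe whether $x$ lies in the top set of the returned vector. We call each such observation a *cut*. Every cut strictly shrinks the support, so a Trim makes at most $M$ searches. With probability at least $1/2$, it therefore ends with no $p$-thin vector.

**Lemma 11.** In any decomposition built from our moves, all cuts together have expected cost $O\big(q\log(1/q)\,d\,(b+\log d)\big)$.

*Proof.* For a basis $B\subseteq X$ of $\operatorname{span}X$, let $\operatorname{ind}(B)$ be the index of the lattice $\mathbb ZB$ in $\mathbb Z^d\cap\operatorname{span}X$. Define
$$\Psi(X):=\dim\operatorname{span}X+\max_B\log_2\operatorname{ind}(B).$$
Integer lattices have covolume at least 1. Hadamard's inequality therefore gives $0\le\Psi(X)\le O(d(b+\log d))$.

Let $X'\subseteq X$, and extend a basis $B'$ from $X'$ to a basis $B$ from $X$. Since $\mathbb ZB\cap\operatorname{span}X'=\mathbb ZB'$, we have $\operatorname{ind}(B')\le\operatorname{ind}(B)$. Thus $\Psi$ never increases, and it drops by at least 1 if the dimension drops.

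Now let $X'$ be the complement of the top set of $w$, and suppose it has the same span as $X$. Take a basis $B'$ from $X'$ of maximum index. Expand in this basis a point $x^*\in X$ with $|\langle w,x^*\rangle|=\|w\|_X$. Some coefficient has magnitude at least 2. Replacing the corresponding basis vector by $x^*$ at least doubles the index, so again $\Psi(X')\le\Psi(X)-1$.

Each cut therefore decreases $\Psi$ by at least 1 with probability at least $3/4$. The expected number of cuts is $O(d(b+\log d))$. Each reveals a bit of entropy $O(q\log(1/q))$. ∎

The efficient search uses random sample consensus (Fischler and Bolles, 1981).

**Lemma 12.** There is a $(q^2,q)$-search that runs in time $\mathrm{poly}(M,d,b)\cdot\exp(O(qd\log(1/q)))$.

*Proof.* A trial draws $n=O(dq^{-1}\log(1/q))$ points $x_i$ from $\mu$. For each $x^*\in X$, it uses linear programming to find, if possible, a vector $w'$ with
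$$\langle w',x^*\rangle=1\qquad\text{and}\qquad|\langle w',x_i\rangle|\le1/(2d)\ \text{ for all }i.$$
It then checks whether $w'$ is $q$-thin.

Suppose $w$ is $q^2$-thin, and let $E$ be the complement of its top set. All samples lie in $E$ with probability at least $(1-q^2)^n=\exp(-O(qd\log(1/q)))$. In that event, a multiple of $w$ is feasible for some $x^*$, and the samples are independent draws from $\mu(\cdot\mid E)$.

Complements of slabs have VC dimension $O(d)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), with conditional probability at least $1/2$ the samples hit every such set of conditional mass at least $q/2$. Every feasible $w'$ then has $\|w'\|_X\ge1$ and a top set of mass at most $q^2+q/2\le q$. Repeating the trial gives the required success probability. ∎

**Lemma 13.** Fix $k$, $j_0$ and $\varepsilon_0>0$. There are constants $r,m,\theta$ such that, for every $h\in\mathcal H^k_{d,b}$, the adviser can produce a decomposition of $\mathcal D$ with expected cost at most
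$$\Gamma=O\Big(q\log(1/q)\,d\,(b+\log d)+p^{-1}d^{2/3+2/j_0}\log(d/p)\Big),$$
together with polynomials $\pi_\tau$ of degree at most $kr$ satisfying $\mathbb E_{x,\tau}(\pi_\tau(x)-h(x))^2\le\varepsilon_0$.

For integer weights bounded by $W$, no Trim is needed, and $\Gamma=O(d^{2/3+2/j_0}\log(d2^bW))$.

*Proof.* Take $r,\eta$ from Lemma 9, for a constant $\varepsilon_1$ chosen below. Take $m,\theta$ from Lemma 5.

*One halfspace.* Given $w$, set $\zeta^2:=p/(8d^2)$ and $\xi^2:=\eta\zeta^2$. The adviser repeats the following round.

1. Trim, and let $X$ be the resulting support. If $\|w\|_X=0$, the halfspace is constant on $X$, and we finish.
2. Apply Lemma 5 to $A:=\langle w,x\rangle/\|w\|_X$, reaching a posterior $\mu'$.
3. If $\mathbb E_{\mu'}A^2\ge\zeta^2$, finish. Lemma 9 then supplies a polynomial of degree at most $r$ within $\varepsilon_1$ of the halfspace in $L_{2k}(\mu')$.

Suppose step 1 leaves no $p$-thin vector and does not finish. Then $|A|>1/(2d)$ with probability greater than $p$. Under any $\mu'$ at which we do not finish, Markov's inequality bounds this probability by $4d^2\zeta^2=p/2$. The posteriors $\mu'$ average to the posterior after step 1, so we finish with probability at least $p/2$.

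Each round therefore finishes with probability at least $p/4$, and the expected number of rounds is at most $4/p$. Lemmas 5 and 11 give the cost bound.

*Bounded integer weights.* Use $A:=(\langle w,x\rangle+1/2)/(d2^bW+1)$. It has the correct sign, and $\zeta\le|A|\le1$ for $\zeta:=1/(2d2^bW+2)$. A single application of Lemma 5, with $\xi^2=\eta\zeta^2$, suffices.

*Several halfspaces.* Process $w_1,\dots,w_k$ in turn, each starting from the current posterior, and then Stop. Under the joint law of $(x,\tau)$, the $i$th polynomial $\pi_i$ is within $\varepsilon_1$ of $\operatorname{sign}\langle w_i,x\rangle$ in $L_{2k}$. Extend $F$ multilinearly and let $\pi_\tau:=F(\pi_1,\dots,\pi_k)$. By telescoping each monomial and applying Hölder's inequality,
$$\|\pi_\tau-h\|_2\le2^kk\,\varepsilon_1(1+\varepsilon_1)^k.$$
This is at most $\sqrt{\varepsilon_0}$ for small enough $\varepsilon_1$. ∎

## Appendix D. From Decompositions to Embeddings: Proof of Theorem 2

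We guess the transcript and truncate likelihood ratios, as in simulations of low-information protocols (Kerenidis et al., 2012).

Set $\varepsilon_0:=\varepsilon/3$ and $j_0:=\lceil6/\delta\rceil$. Fix $h$, and let $P$ be the joint law of $(x,\tau)$ in Lemma 13. Let $Q$ be the law of $\tau$ when all advice is drawn from its reference distribution. The law $Q$ does not depend on $h$. Under $Q$, each move is Stop with constant probability.

Let $\alpha_\tau(x):=\mu_\tau(x)/\mathcal D(x)$, taken to be zero outside the support of $\mathcal D$. Advice does not change the posterior, so $\alpha_\tau$ does not depend on $h$. Let $\beta_\tau$ be the product of the likelihood ratios of the advice steps. Applying Bayes' rule at each observation gives
$$P(d\tau\mid x)=\alpha_\tau(x)\,\beta_\tau\,Q(d\tau).\tag{1}$$

By the chain rule, $\mathbb E_P\log\alpha_\tau(x)$ and $\mathbb E_P\log\beta_\tau$ are the expected costs of the observations and of the advice. Each is at most $\Gamma$. Also $\mathbb E_P[1/\alpha_\tau(x)]\le1$ and $\mathbb E_P[1/\beta_\tau]\le1$, so the negative part of each logarithm has mean at most 1. By Markov's inequality, each of $\alpha_\tau(x)$ and $\beta_\tau$ exceeds
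$$U:=\exp\big((\Gamma+1)/\varepsilon_0\big)$$
with $P$-probability at most $\varepsilon_0$.

**Features and weights.** Let $\psi_\tau(x)$ list an orthonormal basis, in $L_2(\mu_\tau)$, of the polynomials of degree at most $kr$. Pad it with zeros to length $s:=(d+1)^{kr}$. Then $\|\psi_\tau(x)\|^2>s/\varepsilon_0$ with $P$-probability at most $\varepsilon_0$. Let $c_\tau$ be the coefficient vector of the orthogonal projection of $h$, so that $\|c_\tau\|\le1$. Define
$$\varphi_\tau(x):=\alpha_\tau(x)\,\psi_\tau(x)\,\mathbf 1\{\alpha_\tau(x)\le U,\ \|\psi_\tau(x)\|^2\le s/\varepsilon_0\},\qquad a_\tau:=\beta_\tau\,c_\tau\,\mathbf 1\{\beta_\tau\le U\}.$$
The features $\varphi_\tau$ do not depend on $h$.

Let $\chi$ be the product of the two indicators. By (1),
$$f(x):=\mathbb E_Q\langle a_\tau,\varphi_\tau(x)\rangle=\mathbb E_P\big[\chi\,\langle c_\tau,\psi_\tau(x)\rangle\ \big|\ x\big].$$
The projection approximates $h$ at least as well as $\pi_\tau$ does. Jensen's inequality therefore gives
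$$\mathbb E_{\mathcal D}(f-h)^2\le\mathbb E_P\big(\langle c_\tau,\psi_\tau\rangle-h\big)^2+P(\chi=0)\le4\varepsilon_0 .$$

**The embedding.** Let $R:=U^2\sqrt{s/\varepsilon_0}$, so that $|\langle a_\tau,\varphi_\tau(x)\rangle|\le R$. Draw $N:=\lceil R^2/\varepsilon_0\rceil$ independent transcripts from $Q$, and set
$$\varphi(x):=\frac{U}{R\sqrt N}\big(\varphi_{\tau_i}(x)\big)_{i\le N},\qquad a:=\frac{R}{U\sqrt N}\big(a_{\tau_i}\big)_{i\le N}.$$
Then $\|\varphi(x)\|\le1$ and $\|a\|\le R$. The variable $\langle a,\varphi(x)\rangle$ has mean $f(x)$ and variance at most $\varepsilon_0$. The expected squared loss is thus at most $5\varepsilon_0/2\le\varepsilon$. Both the radius $R$ and the dimension $Ns$ are $\exp(O(\Gamma))$.

**Parameters.** For (i), take $p=q=\frac14b^{-1/2}d^{-1/6}$.

For (ii), take $q=\frac14b^{-1/3}d^{-1/9}$ and $p=q^2$, and use Lemma 12. A transcript from $Q$ has $O(1)$ moves in expectation. Each move takes time $\mathrm{poly}(M,d,b)\exp(O(qd\log(1/q)))$, and $\psi_\tau$ is computed by Gram–Schmidt.

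For (iii), delete Trim from the list of moves and use the last statement of Lemma 13.

In each case, the factor $d^{2/j_0}$ and the logarithms are absorbed by the slack $\delta$. ∎

## Appendix E. Proofs of the Learning and Lower Bound Results

### E.1 Agnostic learning: Proof of Theorem 6

Let $h$ be an optimal hypothesis, with error $\mathrm{opt}$. Draw $M$ examples $(x_i,y_i)$. Apply Theorem 2(ii), or 2(iii) for bounded weights, to the empirical distribution of the $x_i$, with error $\varepsilon^2/2$. The resulting radius $L$ does not depend on $M$.

Run online gradient descent over the ball of radius $L$, on the losses $|\langle a,\varphi(x_i)\rangle-y_i|$. These are convex and 1-Lipschitz, so the regret is $O(L\sqrt M)$ (Zinkevich, 2003). At step $i$, clip the score $\langle a_i,\varphi(x_i)\rangle$ to $[-1,1]$, and output a random sign $\hat y_i$ with that mean. It errs with probability at most half the loss. By the triangle and Cauchy–Schwarz inequalities,
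$$\frac1M\sum_i\Pr[\hat y_i\ne y_i]\le\mathrm{opt}+\frac\varepsilon2+O\Big(\frac L{\sqrt M}\Big).$$
This is at most $\mathrm{opt}+\varepsilon$ for a suitable $M=O(L^2/\varepsilon^2)$.

To predict at a new point $x$, choose $i$ uniformly, replace $x_i$ by $x$, sample the embedding for these points, and output $\hat y_i$. This does not use $y_i$. Replacing the $i$th example by a fresh example preserves the joint law. The expected error of the predictor therefore equals the average displayed above. ∎

### E.2 Case of 0/1 loss: Proof of Theorem 7

Let $h_1,\dots,h_t$ witness the SQ dimension. Draw $\varphi$, and let $g_i$ be a halfspace over $\varphi$ with least error against $h_i$. Then $\mathbb E\langle h_i,g_i\rangle_{\mathcal D}\ge1-2\varepsilon$.

Apply Theorem 2(i) to the law of $\varphi(x)$, with error $(1-2\varepsilon)^2/8$, and let $L$ be its dimension bound. Let $\Pi$ be the orthogonal projection in $L_2(\mathcal D)$ onto the span of the resulting features, composed with $\varphi$. Since $\|g_i\|=1$,
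$$\mathbb E\|\Pi h_i\|\ge\mathbb E\langle h_i,\Pi g_i\rangle\ge\mathbb E\langle h_i,g_i\rangle-\mathbb E\|g_i-\Pi g_i\|\ge\frac{1-2\varepsilon}2 .$$
The Gram matrix of the $h_i$ has operator norm at most $3/2$, so $\sum_i\|\Pi h_i\|^2\le3L/2$. Hence $t\le6L/(1-2\varepsilon)^2$, which proves the theorem. ∎
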